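\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\intercal}}

\begin{document}

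\title{Kalman-Bucy filtering under uncertainty: calculation of the worst-case prior and nonlinearity of the optimal filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider Kalman-Bucy filtering with uncertain drifts in the signal and the observation, the error being measured by a convex $g$-expectation. Ji, Kong, Sun and Zhang proved that a worst-case prior exists and left its calculation open. We give an iteration which converges for every convex Lipschitz generator, in every dimension and on every horizon. After $k$ steps the risk is within an explicit $O(\log k/k)$ of the minimum, and the drifts converge to the worst-case drift of least entropy. We then show that under $\kappa$-ignorance in the observation the minimum mean square estimator (MMSE) of a nondegenerate model is never affine, and that no worst-case drift is adapted to the observations. For the scalar time-invariant model we find a necessary and sufficient condition for the classical filter to be asymptotically minimax, and under it we obtain the limiting minimax risk in closed form. Finally, the MMSE is constructed for general convex operators without a stability assumption.

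\textbf{Key words}. Kalman-Bucy filtering; drift uncertainty; worst-case prior; $g$-expectation; relative entropy; time reversal

\textbf{AMS subject classifications.} 60G35, 93E11, 62C20, 60H10

\section{Introduction}

The Kalman-Bucy filter is useful largely because it can be calculated. In the classical model (see Liptser and Shiryaev \cite{LS}), a signal $x(\cdot)$ and an observation $m(\cdot)$ satisfy
\begin{equation}
\left\{
\begin{array}{rll}
dx(s)&=(B(s)x(s)+b(s))ds+\sigma(s)dw(s),&\quad x(0)=x_0,\\
dm(s)&=(H(s)x(s)+h(s))ds+dv(s),&\quad m(0)=0,
\end{array}
\right.\label{model}
\end{equation}
with independent Brownian motions $w$ and $v$ under a known probability $\PP$. The best mean square estimate of $x(T)$ given $\cZ_T=\sigma\{m(s);s\le T\}$ is then affine in the observations, and its gain comes from a Riccati equation.

Under the drift uncertainty of Chen and Epstein \cite{CE}, $\PP$ is replaced by a family of priors $P^\theta$, under which $(w,v)$ has a bounded adapted drift $\theta$. With a penalty $\alpha$ on the priors, the estimation problem becomes
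\begin{equation}
\min_{\zeta}\sup_{\theta}\big[E_{P^\theta}|x(T)-\zeta|^2-\alpha(\theta)\big]=\min_\zeta\mathcal{E}_g\big[|x(T)-\zeta|^2\big],\label{intro}
\end{equation}
where $\zeta$ is $\cZ_T$-measurable and $\mathcal{E}_g$ is a convex $g$-expectation in the sense of Peng \cite{Peng}. Ji, Kong and Sun \cite{JKS1,JKS2} treated the sublinear case with uncertainty in one of the two equations. Ji, Kong, Sun and Zhang \cite[Theorems 3.5 and 3.6]{JKSZ} treated (\ref{intro}) in general. They proved that a worst-case drift $\theta^*$ exists and that the MMSE is $E_{P^{\theta^*}}[x(T)|\cZ_T]$. Their proof is by compactness, and they pose the calculation of $\theta^*$ as an open problem \cite[Remark 3.9]{JKSZ}. Their filtering equation takes the Kalman-Bucy form under the further hypothesis that $\theta^*$ is adapted to the observations.

The closest later work known to us is that of Zhang and Xiong \cite{ZX}. For a time-integrated loss, bounded target and sensor functions and uncertainty in the signal, they derive a forward-backward system as a necessary condition on $\theta^*$, but no method for solving it. Allan and Cohen \cite{AC} study deterministic uncertain parameters by a control method. For the discrete-time entropy and adapted Wasserstein models of Levy and Nikoukhah \cite{LN} and Acciaio, Hou and Kolleck \cite{AHK}, the robust estimator is affine. Least favourable priors on compact finite-dimensional parameter sets have been approximated by online learning and mirror ascent; see Gupta et al.\ \cite{Gupta} and Montiel Olea and Zubova \cite{MZ}. In (\ref{intro}) the priors live on path space and the loss is unbounded.

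In this paper we first answer the question of \cite{JKSZ}. Starting from the classical filter, we alternate one Lipschitz backward stochastic differential equation (BSDE) with one conditional expectation. After $k$ steps the duality gap is at most
\[
\frac{\varrho^2\,\big(8+10\kappa^2T(1+\log k)\big)}{k},
\]
where $\kappa$ is the Lipschitz constant of $g$ and $\varrho$ is an explicit bound for the error of the classical filter. The whole sequence of drifts converges to the unique worst-case drift of least entropy. Neither smoothness of $g$ nor smallness of $\kappa$ or $T$ is needed, and the minimax theorem of \cite{JKSZ} is a consequence.

We next ask whether an affine filter could have done the job. For $\kappa$-ignorance in the observation, and for a wider class of convex generators, the answer is negative in every dimension and at every horizon, provided the model is nondegenerate. In particular the adaptedness hypothesis of \cite[Corollaries 3.7 and 3.8]{JKSZ} is never met for these generators. On long horizons there is exactly one exception in the scalar time-invariant model. If the drifts of $w$ and $v$ are bounded by $\mu_1$ and $\mu_2$, the classical filter is asymptotically minimax among all estimators if and only if
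\[
\sigma|H|\mu_1+B\mu_2=0 .
\]
In that case we compute the limit of the minimax risk.

Several of our tools are adapted from elsewhere. The iteration is a regularized form of Brown's fictitious play \cite{Brown}, or of Nesterov's dual averaging \cite{Nes}. The use of a Bregman bound in place of a Lipschitz gradient is due to Bauschke, Bolte and Teboulle \cite{BBT} and Lu, Freund and Nesterov \cite{LFN}, and the selection of a limit by a vanishing penalty is Tikhonov's device. The $\kappa$-ignorance BSDE with a squared Brownian terminal value was solved by Chen, Liu, Qian and Xu \cite{CLQX}. Our long-horizon lower bound uses time reversal as in the Brownian Burke theorem \cite{HW,OY}.

Section 2 fixes the notation and states the problem. The iteration and its convergence are the subject of Section 3. Section 4 compares the MMSE with the classical filter. Section 5 treats general convex operators, and the Appendix collects auxiliary results.

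\section{Preliminaries and problem formulation}

Let $W=(w,v)$ be a standard Brownian motion in $\R^n\times\R^l$ on $(\Omega,\cF,\PP)$, with augmented filtration $(\cF_s)$. We write $\E$ for expectation under $\PP$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The signal is to be estimated at a fixed time $T>0$. The coefficients in (\ref{model}) are bounded, measurable and deterministic, $x_0$ is constant, and $\cZ_s$ is completed by the null sets. Noises with bounded, uniformly positive definite covariance rates reduce to this form by a linear change of variables. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Priors and $g$-expectation}

\begin{definition}
A convex generator is a progressively measurable function $g(\omega,s,z)$, $z=(z_1,z_2)\in\R^n\times\R^l$, which is convex and $\kappa$-Lipschitz in $z$ and satisfies $g(s,0)=0$.
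\end{definition}

Its conjugate $g^*(s,\theta)=\sup_z[\theta\cdot z-g(s,z)]$ is nonnegative, convex and lower semicontinuous, and is infinite for $|\theta|>\kappa$. Let $\Theta$ be the set of progressively measurable $\theta=(\theta_1,\theta_2)$ with $|\theta|\le\kappa$, and put
\[
f^\theta(s)=\exp\Big(\int_0^s\theta\cdot dW-\frac12\int_0^s|\theta|^2dr\Big),\qquad
\alpha(\theta)=E_\theta\int_0^Tg^*(s,\theta(s))ds .
\]
Here $E_\theta$ is expectation under $P^\theta=f^\theta(T)\PP$, for which $W^\theta=(w^\theta,v^\theta)=W-\int_0^\cdot\theta ds$ is a Brownian motion. Our $\theta$ and $\alpha$ have the opposite signs to those in \cite{JKSZ}. We shall use the standard facts
\begin{gather}
\E[f^\theta(T)^r]\le\exp(|r^2-r|\kappa^2T/2),\qquad r\in\R,\label{moments}\\
\KL(\theta'|\theta):=E_{\theta'}\log\frac{dP^{\theta'}}{dP^\theta}=\frac12E_{\theta'}\int_0^T|\theta'-\theta|^2ds.\label{KL}
\end{gather}
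In particular the entropy $\KL(\theta):=\KL(\theta|0)$ is at most $\kappa^2T/2$.

For $X\in L^2(\cF_T)$, let $(Y,Z)$ solve the BSDE
\begin{equation}
-dY(s)=g(s,Z(s))ds-Z(s)\cdot dW(s),\qquad Y(T)=X,\label{bsde}
\end{equation}
and set $\mathcal{E}_g[X|\cF_s]=Y(s)$, $\mathcal{E}_g[X]=Y(0)$. If $\alpha(\theta)<\infty$, rewriting (\ref{bsde}) in terms of $W^\theta$ gives
\begin{equation}
Y(s)-E_\theta\Big[X-\int_s^Tg^*(\theta)dr\Big|\cF_s\Big]
=E_\theta\Big[\int_s^T\big(g(Z)+g^*(\theta)-\theta\cdot Z\big)dr\Big|\cF_s\Big].\label{verify}
\end{equation}
The last integrand is nonnegative, and it vanishes exactly when $\theta\in\partial g(Z)$. A measurable selection of $\partial g(Z)$ has finite penalty, since then $g^*(\theta)\le2\kappa|Z|$. This is the dual representation of El Karoui, Peng and Quenez \cite{EPQ}:
\begin{equation}
\mathcal{E}_g[X]=\max_{\theta\in\Theta}\,[E_\theta X-\alpha(\theta)],\quad\text{attained if and only if }\theta\in\partial g(Z)\text{ a.e.}\label{dual}
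\end{equation}

\subsection{The filtering problem}

Let $\bar x(s)=\E[x(s)|\cZ_s]$ be the classical filter and $\eta=x-\bar x$ its error. Denote the covariance of $\eta(s)$ by $\Sigma(s)$, the gain by $K=\Sigma H\tp$, and the transition matrix of $B-KH$ by $A(s,r)$. Then $d\eta=(B-KH)\eta\,ds+\sigma dw-Kdv$, so that
\begin{equation}
\eta(T)=\int_0^Ta\,dW,\qquad a(s)=(a_1(s),a_2(s))=A(T,s)\big(\sigma(s),-K(s)\big).\label{a}
\end{equation}
The innovation $I=v+\int_0^\cdot H\eta\,ds$ is $(\cZ_s)$-adapted, and $\eta(T)$ is independent of $\cZ_T$ under $\PP$.

Write $\xi=x(T)$ and $\cC=\cZ_T$. For a $\cC$-measurable random vector $\zeta$ and $\theta\in\Theta$, let
\[
L(\zeta,\theta)=E_\theta|\xi-\zeta|^2-\alpha(\theta),
\]
with $L=-\infty$ when $\alpha(\theta)=\infty$. Put
\[
J(\zeta)=\sup_\theta L(\zeta,\theta),\qquad V=\inf_\zeta J(\zeta),\qquad D(\theta)=\inf_\zeta L(\zeta,\theta).
\]
Clearly $D\le V$. With $\zeta^\theta=E_\theta[\xi|\cC]$ we have, whenever $\alpha(\theta)<\infty$,
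\begin{equation}
L(\zeta,\theta)=D(\theta)+E_\theta|\zeta-\zeta^\theta|^2.\label{pyth}
\end{equation}
By (\ref{moments}) and the inequalities of H\"older and Jensen, $\zeta^\theta$ has moments of all orders under $\PP$.

\begin{definition}
A minimizer $\hat x(T)$ of $J$ is called an MMSE of $x(T)$. A maximizer $\theta$ of $D$ is called a worst-case drift, and $P^\theta$ a worst-case prior.
\end{definition}

In \cite{JKSZ} the estimators are restricted to $L^{2+\epsilon}$. Our minimizer will have all moments, so it solves that problem too.

\section{Calculation of the filter under $g$-expectation}

The convexity statements in the first lemma are those of \cite[Lemmas 3.1 and 3.2]{JKSZ}. We include a proof which allows $g^*$ to be infinite.

\begin{lemma}\label{compact}
The set $\{f^\theta(T):\theta\in\Theta\}$ is convex and weakly compact in $L^2$. As functions of the density, $\alpha$, $\KL(\cdot)$ and $-D$ are convex and weakly lower semicontinuous. Worst-case drifts exist, and exactly one of them, denoted by $\theta^*$, has least entropy.
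\end{lemma}

\begin{proof}
The mixture $f=\lambda f^{\theta}+(1-\lambda)f^{\theta'}$ is the density process of the drift $(\lambda f^\theta\theta+(1-\lambda)f^{\theta'}\theta')/f\in\Theta$. Since $\alpha(\theta)=\E\int_0^Tf^\theta g^*(\theta)ds$ and $g^*$ is convex, $\alpha$ is convex in the density.

Suppose $f^{\theta^j}(T)\to f(T)$ in $L^2$, and write $f(s)=\E[f(T)|\cF_s]=1+\int_0^s\varphi\cdot dW$. Fatou's lemma and (\ref{moments}) with $r=-1$ give $f(T)>0$, so $f(\cdot)$ never vanishes. By the It\^o isometry, every subsequence has a further subsequence along which $f^{\theta^j}\to f$ and $f^{\theta^j}\theta^j\to\varphi$ a.e. Along it $\theta^j\to\theta:=\varphi/f$. Thus $\theta\in\Theta$, $f=f^\theta$, and $\alpha(\theta)\le\liminf\alpha(\theta^j)$ by Fatou's lemma. The same arguments apply to $\KL(\cdot)$, with $|\theta|^2/2$ in place of $g^*$. Closed convex sets are weakly closed, so the set of densities, being bounded, is weakly compact, and the two functionals are weakly lower semicontinuous.

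The function $D$ is the infimum of $L(\zeta,\cdot)$ over bounded $\zeta$. Hence it is concave and weakly upper semicontinuous, and its maximizers form a nonempty convex weakly compact set. On this set the strictly convex functional $\KL(\theta)=\E[f^\theta(T)\log f^\theta(T)]$ has a unique minimizer.
\end{proof}

The next lemma measures how well a truncated filter built for one prior performs under another. Let $\pi_R$ be the projection of $\R^n$ onto the ball of radius $R$ about the origin, and define
\[
\zeta^{\theta,R}=\bar x(T)+E_\theta[\pi_R\eta(T)|\cC],\qquad \cT(R)=\sup_\theta E_\theta(|\eta(T)|-R)_+^2 .
\]

\begin{lemma}\label{stab}
For all $\theta,\theta'\in\Theta$ and $R>0$,
\[
E_{\theta'}|\zeta^{\theta'}-\zeta^{\theta,R}|^2\le4R^2\KL(\theta'|\theta)+2\cT(R).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $E_{\theta'}|\zeta^{\theta'}-\zeta^{\theta',R}|^2\le\cT(R)$. Let $\ell=dP^{\theta'}/dP^\theta$ and $\ell_\cC=E_\theta[\ell|\cC]$. By Bayes' formula and the conditional Pinsker inequality (Theorem \ref{ineq}),
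\[
|\zeta^{\theta',R}-\zeta^{\theta,R}|^2\le R^2\big(E_\theta\big[|\ell/\ell_\cC-1|\,\big|\,\cC\big]\big)^2\le2R^2E_{\theta'}[\log(\ell/\ell_\cC)|\cC].
\]
Since $E_{\theta'}\log\ell_\cC\ge0$, the $P^{\theta'}$-mean of the right side is at most $2R^2\KL(\theta'|\theta)$. Now use $|y+y'|^2\le2|y|^2+2|y'|^2$.
\end{proof}

Put
\begin{equation}
\varrho=\sqrt{\tr\Sigma(T)}+\kappa\int_0^T\|a(s)\|ds,\qquad R_k^2=5\varrho^2(1+\log k),\quad k\ge1.\label{radii}
\end{equation}
We assume $\varrho>0$, since otherwise $x(T)=\bar x(T)$. Set
\begin{equation}
\beta_0=0,\qquad\beta_k=4R_k^2,\qquad r_k=\cT(0)+2\sum_{j=1}^{k-1}\cT(R_j).\label{beta}
\end{equation}

\begin{lemma}\label{tail}
We have $r_k\le8\varrho^2$ for all $k$. Consequently
\begin{equation}
\beta_k\uparrow\infty,\qquad\beta_k-\beta_{k-1}\to0,\qquad r_k/\beta_k\to0.\label{steps}
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta(T)=\int_0^Ta\,dW^\theta+\int_0^Ta\theta\,ds$. Under $P^\theta$ the first term is centred Gaussian with covariance $\Sigma(T)$, and the second has norm at most $\kappa\int_0^T\|a\|ds$. Hence $\cT(0)\le\varrho^2$. By Theorem \ref{ineq}, $P^\theta(|\eta(T)|>\varrho+r)\le e^{-r^2/2\varrho^2}$ for $r\ge0$, so
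\[
\cT(\varrho+r)\le\int_0^\infty2u\,e^{-(r+u)^2/2\varrho^2}du\le2\varrho^2e^{-r^2/2\varrho^2}.
\]
As $R_k\ge\varrho(1+2\sqrt{\log k})$, we get $\cT(R_k)\le2\varrho^2k^{-2}$ and $r_k\le(1+2\pi^2/3)\varrho^2$.
\end{proof}

\noindent\textbf{The iteration.} Start from $\zeta_0=\bar x(T)$. For $k\ge1$ let
\[
g_k(s,z)=\max_{\theta}\Big[\theta\cdot z-g^*(s,\theta)-\frac{\beta_k}{2k}|\theta|^2\Big].
\]
This is a Moreau envelope of $g$. It is convex, $\kappa$-Lipschitz and differentiable in $z$, its gradient is the maximizing $\theta$, and $g_k(\cdot,0)$ is bounded. Given $\zeta_0,\dots,\zeta_{k-1}$, solve the BSDE
\begin{equation}
-dY^k=g_k(s,Z^k)ds-Z^k\cdot dW,\qquad Y^k(T)=\frac1k\sum_{j=0}^{k-1}|\xi-\zeta_j|^2,\label{it1}
\end{equation}
and set
\begin{equation}
\theta^k(s)=\nabla g_k(s,Z^k(s)),\qquad\zeta_k=\zeta^{\theta^k,R_k},\qquad\bar\zeta_k=\frac1k\sum_{j=0}^{k-1}\zeta_j.\label{it2}
\end{equation}
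For example, if $g(z)$ is $\mu$ times the sum of the absolute values of the coordinates of $z$, then $\theta^k$ is $kZ^k/\beta_k$ with each coordinate clipped to $[-\mu,\mu]$.

To analyse the iteration, define
\[
G_k(\theta)=\sum_{j=0}^{k-1}L(\zeta_j,\theta)-\beta_k\KL(\theta).
\]

\begin{proposition}\label{key}
For all $k\ge1$ and $\theta\in\Theta$,
\begin{align}
G_k(\theta)&\le G_k(\theta^k)-\beta_k\KL(\theta|\theta^k),\label{three}\\
G_k(\theta^k)&\le\sum_{j=1}^k\big[D(\theta^j)-(\beta_j-\beta_{j-1})\KL(\theta^j)\big]+r_k.\label{tele}
\end{align}
If $g$ has a $\Lambda$-Lipschitz gradient in $z$, then (\ref{three}) holds with $\beta_k+k/\Lambda$ as the coefficient of $\KL(\theta|\theta^k)$.
\end{proposition}

\begin{proof}
Identity (\ref{verify}) does not use $g(s,0)=0$, so it applies to (\ref{it1}). The conjugate of $g_k$ is $g_k^*=g^*+\beta_k|\cdot|^2/2k$. Thus, if $\alpha(\theta)<\infty$,
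\[
Y^k(0)-\frac1kG_k(\theta)=E_\theta\int_0^T\big(g_k(Z^k)+g_k^*(\theta)-\theta\cdot Z^k\big)ds.
\]
As a function of $\theta(s)$, the integrand is $\beta_k/k$-strongly convex and has its minimum $0$ at $\theta^k(s)$. It is therefore at least $\beta_k|\theta-\theta^k|^2/2k$. Also $\alpha(\theta^k)<\infty$, since $g^*(\theta^k)\le\theta^k\cdot Z^k-g_k(Z^k)$. Now (\ref{three}) follows from (\ref{KL}). If $\nabla g$ is $\Lambda$-Lipschitz, then $g^*$ is $1/\Lambda$-strongly convex, which gives the last assertion.

By (\ref{three}), and by (\ref{pyth}) together with Lemma \ref{stab},
\begin{align*}
G_k(\theta^{k+1})&\le G_k(\theta^k)-\beta_k\KL(\theta^{k+1}|\theta^k),\\
L(\zeta_k,\theta^{k+1})&\le D(\theta^{k+1})+\beta_k\KL(\theta^{k+1}|\theta^k)+2\cT(R_k).
\end{align*}
The relative entropies cancel when we add these inequalities, and we obtain
\[
G_{k+1}(\theta^{k+1})\le G_k(\theta^k)+D(\theta^{k+1})-(\beta_{k+1}-\beta_k)\KL(\theta^{k+1})+2\cT(R_k).
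\]
Finally $G_1(\theta^1)\le D(\theta^1)+\cT(0)-\beta_1\KL(\theta^1)$ by (\ref{pyth}) and Jensen's inequality. Induction gives (\ref{tele}).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $g$ be any convex generator, and put
\[
\Delta_k=\frac{\varrho^2\,\big(8+10\kappa^2T(1+\log k)\big)}{k}.
\]

(i) $V=\max D$. There is a unique MMSE $\hat x(T)$, and $\hat x(T)=E_\theta[x(T)|\cZ_T]$ for every worst-case drift $\theta$.

(ii) For every $k\ge1$,
\[
E_{\theta^*}|\bar\zeta_k-\hat x(T)|^2\le J(\bar\zeta_k)-V\le J(\bar\zeta_k)-\frac1k\sum_{j=1}^kD(\theta^j)\le\Delta_k .
\]

(iii) $\KL(\theta^*|\theta^k)\to0$ and $\E\int_0^T|\theta^k-\theta^*|^2ds\to0$. If $g$ has a $\Lambda$-Lipschitz gradient in $z$, then
\[
E_{\theta^*}\int_0^T|\theta^k-\theta^*|^2ds\le2\Lambda\Delta_k .
\]
\end{theorem}

\begin{proof}
Convexity in $\zeta$ gives $kL(\bar\zeta_k,\theta)\le G_k(\theta)+\beta_k\KL(\theta)$. Take the supremum over $\theta$ and apply Proposition \ref{key}:
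\begin{equation}
J(\bar\zeta_k)-\frac1k\sum_{j=1}^kD(\theta^j)\le\frac{r_k+\beta_k\sup_\theta\KL(\theta)}{k}.\label{gap}
\end{equation}
By Lemma \ref{tail} the right side is at most $\Delta_k$, and it tends to zero. Since $D\le V\le J$, it follows that $V=\max D$ and $J(\bar\zeta_k)\to V$.

Let $\theta$ be a worst-case drift. By (\ref{pyth}), every $\zeta$ satisfies
\begin{equation}
J(\zeta)\ge V+E_\theta|\zeta-\zeta^\theta|^2.\label{growth}
\end{equation}
Hence a subsequence of $\bar\zeta_k$ converges to $\zeta^\theta$ almost surely, under every prior, because the priors are equivalent. Fatou's lemma gives $L(\zeta^\theta,\theta')\le\lim J(\bar\zeta_k)=V$ for all $\theta'$. So $\zeta^\theta$ is an MMSE, and by (\ref{growth}) there is no other. This proves (i), and (ii) follows from (\ref{gap}) and (\ref{growth}).

For (iii), put $h^*=\KL(\theta^*)$. Since $L(\zeta_j,\theta^*)\ge V$, inequality (\ref{three}) gives
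\begin{equation}
\beta_k\KL(\theta^*|\theta^k)\le G_k(\theta^k)-kV+\beta_kh^*.\label{last}
\end{equation}
Fix $\epsilon>0$. The set of densities with $\KL(\theta)\le h^*-\epsilon$ is weakly compact and contains no worst-case prior, so $D\le V-c$ on it for some $c>0$. Considering this set and its complement separately, we see that
\[
D(\theta)-\delta\KL(\theta)\le V-\delta(h^*-\epsilon)\qquad\text{for all }\theta,\text{ if }\delta\ge0\text{ and }\delta h^*\le c.
\]
By (\ref{steps}) this applies to $\delta=\beta_j-\beta_{j-1}$ for all $j$ greater than some $j_0$. The earlier terms of the sum in (\ref{tele}) are at most $V$. Therefore, for $k>j_0$,
\[
G_k(\theta^k)\le kV-(\beta_k-\beta_{j_0})(h^*-\epsilon)+r_k .
\]
Insert this in (\ref{last}) and divide by $\beta_k$. By (\ref{steps}), $\limsup\KL(\theta^*|\theta^k)\le\epsilon$, and $\epsilon$ was arbitrary. By (\ref{KL}), $\theta^k\to\theta^*$ in $ds\otimes d\PP$-measure, and so in $L^2$, the drifts being bounded.

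In the smooth case the left side of (\ref{last}) may be replaced by $(k/\Lambda)\KL(\theta^*|\theta^k)$. By (\ref{tele}) the right side is at most $r_k+\beta_kh^*\le k\Delta_k$, and (\ref{KL}) gives the stated bound.
\end{proof}

\begin{corollary}\label{char}
A drift $\theta\in\Theta$ is worst-case if and only if, together with some square integrable $(Y,Z)$, it solves
\begin{equation}
\left\{
\begin{array}{rl}
-dY(s)&=g(s,Z(s))ds-Z(s)\cdot dW(s),\qquad\theta(s)\in\partial g(s,Z(s)),\\
Y(T)&=\big|x(T)-E_\theta[x(T)|\cZ_T]\big|^2 .
\end{array}
\right.\label{system}
\end{equation}
All solutions have the same $(Y,Z)$. If $g$ is differentiable in $z$, the worst-case drift is unique.
\end{corollary}

\begin{proof}
By (\ref{dual}), system (\ref{system}) says that $J(\zeta^\theta)=L(\zeta^\theta,\theta)=D(\theta)$. This forces $D(\theta)=V$, and it holds for each worst-case drift by Theorem \ref{main}(i). The terminal value is then always $|x(T)-\hat x(T)|^2$, which determines $(Y,Z)$.
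\end{proof}

\begin{remark}
If $\|a(s)\|\le Ce^{-c(T-s)}$ uniformly in $T$, as for an exponentially stable classical filter, then $\varrho$ is bounded in $T$. The number of steps needed for a given accuracy is then $O(T\log T)$ as $T\to\infty$. Each step is assumed to be carried out exactly; we do not study its time discretization. For nonsmooth $g$ we claim neither a rate in (iii) nor that $\theta^*$ is the only worst-case drift.
\end{remark}

\section{Comparison with the classical Kalman-Bucy filter}

\subsection{Nonlinearity on every finite horizon}

An estimator is called \emph{affine} if its coordinates lie in the closed linear span, in $L^2(\PP)$, of the constants and the coordinates of $m(s)$, $s\le T$. We first show that no bounded drift can produce an affine filter with a new gain.

\begin{lemma}\label{gain}
If $\theta\in\Theta$ and $\zeta^\theta$ is affine, then $\zeta^\theta-\bar x(T)$ is constant.
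\end{lemma}

\begin{proof}
A coordinate of $\zeta^\theta-\bar x(T)$ has the form $y+U$, where $y\in\R$ and $U=\int_0^Tu\cdot dW$ is $\cZ_T$-measurable with $u\in L^2(0,T)$ deterministic. Let $X$ be the same coordinate of $\xi-\zeta^\theta$. Under $\PP$ the pair $(X,U)$ is Gaussian. Since $\eta(T)$ is centred and independent of $\cZ_T$, we have $\E X=-y$ and $\E[XU]=-\E U^2$.

For $\lambda>0$ let $\PP_\lambda$ have density proportional to $e^{\lambda U}$ with respect to $\PP$, and write $\E_\lambda$ for its expectation. Under $\PP_\lambda$, the variable $\tilde X=X+y+\lambda\E U^2$ is centred Gaussian, with a variance $v_0$ that does not depend on $\lambda$. Put $f=f^\theta(T)$. Since $E_\theta[X|\cZ_T]=0$, we have $\E_\lambda[fX]=0$, that is,
\[
y+\lambda\E U^2=\E_\lambda[f\tilde X]/\E_\lambda f .
\]
Now $f=\tilde f\exp(\lambda\int_0^T\theta\cdot u\,ds)$, where $\tilde f$ is the stochastic exponential of $\theta$ with respect to the $\PP_\lambda$-Brownian motion $W-\lambda\int_0^\cdot u\,ds$. With $C_0=\kappa\int_0^T|u|ds$ it follows that $f/\E_\lambda f\le e^{2C_0\lambda}\tilde f$. For $r>0$, the Jensen and Cauchy-Schwarz inequalities give
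\[
\exp\big(r(y+\lambda\E U^2)\big)\le e^{2C_0\lambda}\E_\lambda[\tilde fe^{r\tilde X}]\le\exp\big(2C_0\lambda+\kappa^2T/2+r^2v_0\big).
\]
Letting $\lambda\to\infty$ yields $r\E U^2\le2C_0$ for every $r$. Hence $U=0$.
\end{proof}

The next lemma describes the worst drift for a given Gaussian error. Its last formula is of the type studied by Ma and Zhang \cite{MaZ}; convexity allows a short direct proof.

\begin{lemma}\label{gauss}
Let $g$ be deterministic, and let $a$ be any bounded deterministic $n\times(n+l)$ matrix function with $aa\tp\ge c\,\mathrm{Id}$. For $y_0\in\R^n$ put
\[
N(s)=y_0+\int_0^sa\,dW,\qquad u(s,y)=\mathcal{E}_g\Big[\Big|y+\int_s^Ta\,dW\Big|^2\Big].
\]
Let $(Y,Z)$ solve (\ref{bsde}) with $X=|N(T)|^2$, let $\theta\in\partial g(Z)$, and put $M(s)=E_\theta[N(T)|\cF_s]$. Then $u(s,y)-|y|^2$ is convex in $y$,
\[
2M(s)=\nabla u(s,N(s))\ \text{ a.s. for each }s\in(0,T],\qquad Z=2a\tp M\ \text{ a.e.}
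\]
\end{lemma}

\begin{proof}
By (\ref{dual}), $u(s,y)-|y|^2$ is a finite supremum of affine functions of $y$ with bounded slopes. It is thus convex and Lipschitz. By Theorem \ref{thbsde} and (\ref{verify}), almost surely for all rational $y$,
\begin{align*}
u(s,N(s)+y)&\ge E_\theta\Big[|N(T)+y|^2-\int_s^Tg^*(\theta)dr\Big|\cF_s\Big]\\
&=u(s,N(s))+2y\cdot M(s)+|y|^2 .
\end{align*}
So $2M(s)$ is a subgradient of $u(s,\cdot)$ at $N(s)$. It is almost surely the gradient, because $N(s)$ has a density.

For $0<s<r\le T$, Gaussian integration by parts in $Y(r)=u(r,N(r))$ gives
\[
\E[Y(r)(W(r)-W(s))|\cF_s]=2\Big(\int_s^ra\,dt\Big)\tp\E[M(r)|\cF_s].
\]
By (\ref{bsde}) the left side equals
\[
\E\Big[\int_s^rZ\,dt-(W(r)-W(s))\int_s^rg(t,Z)dt\Big|\cF_s\Big].
\]
The second term has $L^1$ norm at most $C(r-s)(\E\int_s^r|Z|^2dt)^{1/2}=o(r-s)$. Divide by $r-s$ and let $r\downarrow s$. Since $M$ is continuous in $L^1(\PP)$, Lebesgue's differentiation theorem gives $Z(s)=2a(s)\tp M(s)$ for a.e.\ $s$.
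\end{proof}

\begin{assumption}\label{kink}
The matrix $\sigma\sigma\tp$ is uniformly positive definite and $\liminf_{s\downarrow0}\|H(s)\|>0$. The generator is deterministic, and for some $\mu>0$,
\[
g(s,z_1,z_2)\ge g(s,z_1,0)+\mu|z_2|\qquad\text{for all }s,z_1,z_2 .
\]
\end{assumption}

The condition on $g$ holds for $\mu(|z_1|+|z_2|)$. More generally, it holds for any deterministic convex generator in $z_1$ plus a norm of $z_2$.

\begin{theorem}\label{nonlinear}
Under Assumption \ref{kink}, for every $T>0$ the MMSE $\hat x(T)$ is not affine, and no worst-case drift is adapted to $(\cZ_s)$.
\end{theorem}

\begin{proof}
Suppose that $\hat x(T)$ is affine, and let $\theta$ be a worst-case drift. By Theorem \ref{main} and Lemma \ref{gain}, $\xi-\hat x(T)=N(T)$, where $N=y_0+\int_0^\cdot a\,dW$ and $a$ is given by (\ref{a}). By Corollary \ref{char}, Lemma \ref{gauss} applies to this $\theta$. The martingale $M$ is continuous and square integrable under $P^\theta$, and $M(0)=E_\theta[\xi-\hat x(T)]=0$. Hence
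\[
\omega(\delta):=(E_\theta|M(\delta)|^2)^{1/2}\downarrow0\quad\text{as }\delta\downarrow0.
\]
Since $\Sigma(s)=\int_0^sA(s,r)(\sigma\sigma\tp+KK\tp)(r)A(s,r)\tp dr$, we have for small $s$
\[
cs\,\mathrm{Id}\le\Sigma(s)\le Cs\,\mathrm{Id},\qquad cs\le\|a_2(s)\|\le Cs,\qquad E_\theta|\eta(s)|^2\le Cs .
\]
The vector $\int_0^\delta a_2dI$ is $\cZ_T$-measurable, so it is orthogonal to $N(T)$ under $P^\theta$. As $dI=(\theta_2+H\eta)ds+dv^\theta$, this reads
\begin{equation}
0=\int_0^\delta E_\theta[M\cdot a_2\theta_2]ds+\int_0^\delta E_\theta[M\cdot a_2H\eta]ds+E_\theta\Big[M(\delta)\cdot\int_0^\delta a_2dv^\theta\Big].\label{orth}
\end{equation}
Call the three terms $S_1,S_2,S_3$. The bounds above give $|S_2|\le C\omega(\delta)\delta^{5/2}$.

To bound $S_3$, put $\tilde a=(0,a_2)$ and $\Pi=a\tp(aa\tp)^{-1}a$. Under $\PP$ the process $O=\int_0^\cdot\tilde a(\mathrm{Id}-\Pi)dW$ is independent of $N$, since the two are jointly Gaussian and uncorrelated. By Lemma \ref{gauss}, $M$ is a function of $N$. Given $N$, a sum $\sum\Delta M\cdot\Delta O$ of increments over a partition therefore has mean zero and variance at most $C\sum|\Delta M|^2$ times the mesh. This tends to zero in probability with the mesh. So $\sum_i[M_i,O_i]=0$, under $\PP$ and hence under $P^\theta$, and
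\[
S_3=E_\theta\Big[M(\delta)\cdot\int_0^\delta\tilde a\Pi\,dW^\theta\Big].
\]
Now $\tilde a\Pi=a_2a_2\tp(aa\tp)^{-1}a=O(s^2)$. Thus $|S_3|\le C\omega(\delta)\delta^{5/2}$ as well.

We turn to $S_1$. The subgradient inequality and Assumption \ref{kink} give
\[
\theta_2\cdot Z_2\ge g(s,Z_1,Z_2)-g(s,Z_1,0)\ge\mu|Z_2| .
\]
Since $Z_2=2a_2\tp M$, for a.e.\ small $s$ there is a deterministic unit vector $e_s$ such that
\[
M\cdot a_2\theta_2\ge\mu|a_2\tp M|\ge cs\,|e_s\cdot M(s)| .
\]
Because $u(s,y)-|y|^2$ is convex, the set of points $y$ at which $\nabla u(s,y)$ exists and $|e_s\cdot\nabla u(s,y)|\le2r$ meets each line parallel to $e_s$ in a set of diameter at most $2r$. Under $\PP$, given the component of $N(s)$ orthogonal to $e_s$, the variable $e_s\cdot N(s)$ is Gaussian with variance at least $cs$. Hence $\PP(|e_s\cdot M(s)|\le r)\le Cr/\sqrt s$. For a small constant $c_1>0$, the event $\{|e_s\cdot M(s)|>c_1\sqrt s\}$ then has $\PP$-probability at least $1/2$. By (\ref{moments}) and the Cauchy-Schwarz inequality, its $P^\theta$-probability is at least $e^{-\kappa^2T}/4$. Therefore $S_1\ge c\delta^{5/2}$. For small $\delta$ this contradicts (\ref{orth}), so $\hat x(T)$ is not affine.

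Finally, suppose that a worst-case drift $\theta$ is $(\cZ_s)$-adapted. Then $\bar x(T)+\int_0^Ta\theta\,ds$ is an estimator with error $\int_0^Ta\,dW^\theta$, so $V=D(\theta)\le\tr\Sigma(T)$. Choose a deterministic $\theta^0(s)\in\partial g(s,0)$. It has zero penalty, and it only changes $b$ and $h$ in (\ref{model}). Hence $D(\theta^0)=\tr\Sigma(T)$ and $\zeta^{\theta^0}$ is affine. But then $\theta^0$ is worst-case and $\hat x(T)=\zeta^{\theta^0}$, which we have just excluded.
\end{proof}

\subsection{Asymptotic optimality on long horizons}

In this subsection $n=l=1$, $b=h=0$, and $B\in\R$, $\sigma>0$, $H>0$ are constants. The case $H<0$ follows by changing the sign of $m$. The generator is
\[
g(z)=\mu_1|z_1|+\mu_2|z_2|,\qquad\mu_1,\mu_2\ge0,
\]
so that $J(\zeta)$ is the supremum of $E_\theta|x(T)-\zeta|^2$ over $|\theta_1|\le\mu_1$, $|\theta_2|\le\mu_2$. We write $J_T$ and $V_T$ to show the horizon; the constants $c,C$ do not depend on it.

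The gain $K(s)$ converges exponentially fast to the positive root $K_\infty$ of
\begin{equation}
HK_\infty^2-2BK_\infty-H\sigma^2=0,\label{are}
\end{equation}
and $\gamma:=HK_\infty-B=\sqrt{B^2+H^2\sigma^2}>0$. For $p>0$ and $q\ge0$, let $\nu_{p,q}$ be the law on $\R$ with density proportional to $\exp(-(|y|-q)^2/2p)$. Its second moment is
\[
\Psi(p,q)=p+q^2+q\sqrt p\;\frac{\phi(q/\sqrt p)}{\Phi(q/\sqrt p)},
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function.

For a constant gain $\lambda>0$ with $\gamma_\lambda:=H\lambda-B>0$, let $x^\lambda$ solve $dx^\lambda=Bx^\lambda ds+\lambda(dm-Hx^\lambda ds)$, $x^\lambda(0)=x_0$, and put
\[
p(\lambda)=\frac{\sigma^2+\lambda^2}{2\gamma_\lambda},\qquad q(\lambda)=\frac{\sigma\mu_1+\lambda\mu_2}{\gamma_\lambda}.
\]
A direct calculation using (\ref{are}) gives
\begin{equation}
p(K_\infty)=\frac{K_\infty}{H},\qquad p'(K_\infty)=0,\qquad q'(\lambda)=-\frac{\sigma H\mu_1+B\mu_2}{\gamma_\lambda^2}.\label{deriv}
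\end{equation}

\begin{lemma}\label{risk}
For each such $\lambda$, $J_T(x^\lambda(T))=\Psi(p(\lambda),q(\lambda))+O(e^{-cT})$. Moreover $J_T(\bar x(T))=\Psi(K_\infty/H,q(K_\infty))+O(e^{-cT})$.
\end{lemma}

\begin{proof}
The error $\eta^\lambda=x-x^\lambda$ solves $d\eta^\lambda=-\gamma_\lambda\eta^\lambda ds+\sigma dw-\lambda dv$. Apply Lemma \ref{gauss} to $N(s)=e^{-\gamma_\lambda(T-s)}\eta^\lambda(s)$. The convex function $u(s,y)-y^2$ is even in $y$, by the symmetry $W\mapsto-W$. So $M(s)$ has the sign of $\eta^\lambda(s)$, and $Z(s)$ is a positive multiple of $\sgn(\eta^\lambda(s))(\sigma,-\lambda)$. By (\ref{dual}), the supremum defining $J_T(x^\lambda(T))$ is attained at $\theta=\sgn(\eta^\lambda)(\mu_1,-\mu_2)$. Under this prior
\[
d\eta^\lambda=-\gamma_\lambda\big(\eta^\lambda-q(\lambda)\sgn\eta^\lambda\big)ds+\sigma dw^\theta-\lambda dv^\theta,
\]
and Lemma \ref{couple}(ii) gives the first assertion.

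For the second, subtracting the two error equations gives
\[
\eta(T)-\eta^{K_\infty}(T)=\int_0^Te^{-\gamma(T-s)}(K_\infty-K(s))\big(H\eta(s)ds+dv(s)\big).
\]
Since $B-HK(s)\to-\gamma$, the moments $E_\theta\eta(s)^2$ are bounded uniformly in $s$ and $\theta$. The difference is thus $O(e^{-cT})$ in the norm $\sup_\theta\|\cdot\|_{L^2(P^\theta)}$, and the triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{balance}
The difference $J_T(\bar x(T))-V_T$ tends to zero as $T\to\infty$ if and only if
\begin{equation}
\sigma H\mu_1+B\mu_2=0.\label{bal}
\end{equation}
If (\ref{bal}) holds, then both $V_T$ and $J_T(\bar x(T))$ equal
\[
\Psi\big(K_\infty/H,\ \mu_2/H\big)+O(e^{-cT}).
\]
Otherwise $\liminf_{T\to\infty}[J_T(\bar x(T))-V_T]>0$.
\end{theorem}

\begin{proof}
Suppose first that (\ref{bal}) fails. We have $\partial_q\Psi=p^{-1}\mathrm{Cov}_{\nu_{p,q}}(y^2,|y|)>0$. By (\ref{deriv}), the function $\lambda\mapsto\Psi(p(\lambda),q(\lambda))$ has a nonzero derivative at $K_\infty$. It is therefore strictly smaller at some nearby $\lambda$. As $V_T\le J_T(x^\lambda(T))$, Lemma \ref{risk} gives the last assertion.

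Now assume (\ref{bal}). Write $K=K_\infty$, $p=K/H$, $q=q(K)=\mu_2/H$, $\nu=\nu_{p,q}$, and
\[
\varsigma=\sqrt{\sigma^2+K^2}=\sqrt{2\gamma p},\qquad F(y)=-\gamma(y-q\sgn y).
\]
By Lemma \ref{risk} it suffices to prove $V_T\ge\Psi(p,q)-Ce^{-cT}$. Condition (\ref{bal}) enters through the identity
\begin{equation}
Hy-\mu_2\sgn y=-\frac{2K}{\varsigma^2}F(y).\label{magic}
\end{equation}

\emph{Step 1: a family of priors.} For $z\in\R$ put
\[
X^z(s)=\eta^K(s)+ze^{-\gamma s},\qquad I^z=v+\int_0^\cdot HX^zds,\qquad\theta^z=\sgn(X^z)(\mu_1,-\mu_2).
\]
The process $x-X^z$ is $(\cZ_s)$-adapted and starts at $x_0-z$. Moreover
\[
d(x-X^z)=B(x-X^z)ds+KdI^z,\qquad dm=H(x-X^z)ds+dI^z .
\]
Thus $I^z$ generates $\cZ_T$, and $D(\theta^z)$ is the least mean square error, under $P^{\theta^z}$, in estimating $X^z(T)$ from $I^z$. By (\ref{magic}) and Theorem \ref{thsde}, the law of $(X^z,I^z)$ under $P^{\theta^z}$ is that of the solution $(X,\tilde I)$ of
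\begin{equation}
dX=F(X)ds+\sigma d\tilde w-Kd\tilde v,\qquad d\tilde I=-\frac{2K}{\varsigma^2}F(X)ds+d\tilde v\label{aux}
\end{equation}
started at $(z,0)$, where $(\tilde w,\tilde v)$ is a planar Brownian motion.

On an auxiliary space, solve (\ref{aux}) with $X(0)\sim\nu$ independent of $(\tilde w,\tilde v)$. Averaging the inequality $V_T\ge D(\theta^z)$ over $\nu(dz)$ gives
\begin{equation}
V_T\ge\Psi(p,q)-E\,\Gamma^2,\qquad\Gamma:=E\big[X(T)\,\big|\,X(0),\ \tilde I(s),\ s\le T\big].\label{lower}
\end{equation}

\emph{Step 2: time reversal.} The processes $U=(\sigma\tilde w-K\tilde v)/\varsigma$ and $U^\perp=(K\tilde w+\sigma\tilde v)/\varsigma$ are independent Brownian motions, and $\tilde v=(-KU+\sigma U^\perp)/\varsigma$. By Theorem \ref{thsde}, $X$ is a function of $(X(0),U)$, hence independent of $U^\perp$, and $y(s):=X(T-s)$ has the same law as $X$ on $[0,T]$. Consequently
\[
\hat U(s)=\frac1\varsigma\Big(y(s)-y(0)-\int_0^sF(y)dr\Big),\qquad\hat U^\perp(s)=U^\perp(T)-U^\perp(T-s)
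\]
form a planar Brownian motion independent of $y(0)$. The first equation in (\ref{aux}) gives
\[
U(T)-U(T-s)=-\hat U(s)-\frac2\varsigma\int_0^sF(y)dr .
\]
When this is substituted in the second equation, the drift terms cancel:
\[
\hat I(s):=\tilde I(T)-\tilde I(T-s)=\big(K\hat U(s)+\sigma\hat U^\perp(s)\big)/\varsigma .
\]
Put $O=(\sigma\hat U-K\hat U^\perp)/\varsigma$. Then $(\hat I,O)$ is a planar Brownian motion independent of $y(0)=X(T)$, and
\begin{equation}
dy=F(y)ds+Kd\hat I+\sigma dO.\label{rev}
\end{equation}
In particular $X(T)$ is independent of the path $\tilde I$. It remains to control the effect of knowing $X(0)=y(T)$ as well.

\emph{Step 3: coupling.} Take $y'(0)\sim\nu$ and a Brownian motion $O'$, independent of each other and of everything above. Let $y'$ solve (\ref{rev}) with the same $\hat I$ and with $O'$ in place of $O$. Let $\tau$ be the first meeting time of $y$ and $y'$. The two driving Brownian motions have correlation $K^2/\varsigma^2<1$, so $P(\tau>T)\le Ce^{-cT}$ by Lemma \ref{couple}(i).

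Let $y''$ equal $y'$ before $\tau$ and $y$ afterwards. It solves (\ref{rev}) with $O$ replaced by $O''=\int_0^\cdot(1_{s\le\tau}dO'+1_{s>\tau}dO)$. By L\'evy's theorem, $(\hat I,O'')$ is a planar Brownian motion independent of $(y(0),y'(0))$. By strong uniqueness, $(y''(T),\hat I)$ has the same law as $(y(T),\hat I)$ and is independent of $y(0)$.

The variable $\Gamma$ is a function of $(y(T),\hat I)$; let $\Gamma''$ be the same function of $(y''(T),\hat I)$. Then $E[y(0)\Gamma'']=0$ because $\nu$ is centred, and $\Gamma''=\Gamma$ on $\{\tau\le T\}$. Hence
\[
E\,\Gamma^2=E[y(0)\Gamma]=E\big[y(0)(\Gamma-\Gamma'')1_{\tau>T}\big]\le2\|\Gamma\|_{L^2}\|y(0)\|_{L^4}P(\tau>T)^{1/4}.
\]
So $E\,\Gamma^2\le Ce^{-cT}$, and (\ref{lower}) gives the required bound.
\end{proof}

\begin{remark}
When $B<0$, a constant drift $\mu_1$ of $w$ moves the equilibrium of the signal by $\sigma\mu_1/|B|$. Condition (\ref{bal}) says that the drift $-\mu_2$ of $v$ hides this displacement exactly. The condition also holds for a Brownian signal with uncertainty in the observation alone ($B=\mu_1=0$). If (\ref{bal}) holds with $\mu_2>0$, the classical filter is strictly suboptimal for every $T$ by Theorem \ref{nonlinear}, but its excess risk is exponentially small.
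\end{remark}

\section{MMSE under general convex operators}

The argument of Section 3 uses the Brownian structure only lightly. Let $(\Omega,\cF,\PP)$ now be any probability space, $\cC$ a sub-$\sigma$-algebra, $1<p<\infty$ and $1/p+1/p'=1$. As in \cite[Section 4]{JKSZ}, consider a convex operator
\[
\rho(X)=\sup_{Q\in\mathcal{P}}[E_QX-\alpha(Q)],
\]
where the densities of $\mathcal{P}$ form a convex weakly compact subset of $L^{p'}$, and $\alpha:\mathcal{P}\to[0,\infty]$ is convex, weakly lower semicontinuous and not identically infinite. We assume that $\rho$ is proper, that is, each $Q\in\mathcal{P}$ is equivalent to $\PP$. Define $L$, $J$, $V$, $D$ and $\KL$ as before, with $Q$ in place of $\theta$. Thus $J(\zeta)=\rho(|\xi-\zeta|^2)\in(-\infty,\infty]$.

The existence and uniqueness theorems of \cite{JKSZ} require $p\le2$, $\xi\in L^{4p}$ and stability. The last condition means that the set of densities is closed under $f\mapsto f/\E[f|\mathcal{G}]$ for every sub-$\sigma$-algebra $\mathcal{G}$. We need only $\xi\in L^{2p}$.

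Replace $\bar x(T)$ by $0$ and $\eta(T)$ by $\xi$ in the definitions of $\zeta^{Q,R}$ and $\cT$. Choose
\[
R_1=1,\qquad R_{k+1}^2=R_k^2+\sqrt{\cT(R_k)}+1/k,
\]
and define $\beta_k,r_k$ by (\ref{beta}). Starting from $\zeta_0=0$, let $Q_k$ maximize $G_k$ over $\mathcal{P}$, and put $\zeta_k=E_{Q_k}[\pi_{R_k}\xi|\cC]$.

\begin{theorem}\label{general}
Let $\xi\in L^{2p}$. Then $V=\max D$, and $J$ has a unique $\cC$-measurable minimizer $\hat\zeta$. It equals $E_Q[\xi|\cC]$ for every maximizer $Q$ of $D$. Exactly one maximizer $Q^*$ has least entropy, the iteration is well defined, and
\[
J(\bar\zeta_k)\to V,\qquad E_{Q^*}|\bar\zeta_k-\hat\zeta|^2\to0,\qquad\KL(Q^*|Q_k)\to0 .
\]
\end{theorem}

\begin{proof}
The entropy $\KL(Q)=\E[f\log f]$, $f=dQ/d\PP$, is bounded on $\mathcal{P}$, since the densities are bounded in $L^{p'}$. It is strictly convex, and weakly lower semicontinuous by Fatou's lemma and convexity. For bounded $\zeta$ we have $|\xi-\zeta|^2\in L^p$, so $L(\zeta,\cdot)$ is concave and weakly upper semicontinuous. As in Lemma \ref{compact}, $Q^*$ and each $Q_k$ therefore exist and are unique.

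By H\"older's inequality, $\cT(R)\le C\|(|\xi|-R)_+\|_{L^{2p}}^2\to0$ as $R\to\infty$. Hence $R_k\to\infty$, $\beta_{k+1}-\beta_k\to0$ and $\cT(R_k)=o(\beta_{k+1}-\beta_k)$. This gives (\ref{steps}), and also $\beta_k/k\to0$.

We prove (\ref{three}) by the convexity argument of Csisz\'ar \cite{Cs}. Let $\alpha(Q)<\infty$, $0<\lambda<1$ and $Q^\lambda=(1-\lambda)Q_k+\lambda Q$. Then
\[
(1-\lambda)\KL(Q_k)+\lambda\KL(Q)-\KL(Q^\lambda)=(1-\lambda)\KL(Q_k|Q^\lambda)+\lambda\KL(Q|Q^\lambda).
\]
Since each $L(\zeta_j,\cdot)$ is concave, it follows that
\[
G_k(Q_k)\ge G_k(Q^\lambda)\ge(1-\lambda)G_k(Q_k)+\lambda G_k(Q)+\lambda\beta_k\KL(Q|Q^\lambda).
\]
Rearrange, divide by $\lambda$ and let $\lambda\downarrow0$. Lower semicontinuity of relative entropy gives (\ref{three}).

The proof of Lemma \ref{stab} uses only the equivalence of the priors, and (\ref{tele}) was deduced from that lemma, (\ref{pyth}) and (\ref{three}). Thus (\ref{tele}) and (\ref{gap}) hold here, and the right side of (\ref{gap}) tends to zero. The proofs of Theorem \ref{main}(i), of (\ref{growth}) and of the convergence in relative entropy use only these facts, (\ref{steps}), weak compactness and semicontinuity. They therefore give all the assertions.
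\end{proof}

\begin{remark}
The estimators $\bar\zeta_k$ are bounded, so $V$ is also the infimum of $J$ over $L^{2p}(\cC)$. We do not assert that $\hat\zeta\in L^{2p}$ in general. Under the additional hypotheses of \cite{JKSZ}, it is shown there that every $E_Q[\xi|\cC]$ lies in $L^{2p}$, and Theorem \ref{general} then recovers the existence and uniqueness theorems of that paper.
\end{remark}

\section{Appendix}

We state the known results used above and prove one auxiliary lemma.

\begin{theorem}[{\cite[Sections 2 and 4]{EPQ}}]\label{thbsde}
Let $g$ be progressively measurable and uniformly Lipschitz in $z$, with $g(\cdot,0)$ bounded. For $X\in L^2(\cF_T)$, equation (\ref{bsde}) has a unique square integrable solution. In the setting of Lemma \ref{gauss} the Markov property holds: $\mathcal{E}_g[|N(T)+y|^2|\cF_s]=u(s,N(s)+y)$ a.s.\ for each $s$ and $y$.
\end{theorem}

\begin{theorem}[{\cite[Chapters 4 and 5]{BLM}}]\label{ineq}
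(i) (Pinsker) If $\ell\ge0$ and $E\ell=1$, then $(E|\ell-1|)^2\le2E[\ell\log\ell]$. Applying this to the conditional law of $\ell$ gives the same statement for conditional expectations.

(ii) If $X$ is a centred Gaussian vector with covariance $\Sigma\ne0$, then $P(|X|>\sqrt{\tr\Sigma}+r)\le\exp(-r^2/2\|\Sigma\|)$ for $r\ge0$.
\end{theorem}

\begin{theorem}[Zvonkin \cite{Zv}; It\^o and McKean \cite{IM}]\label{thsde}
Let $F:\R\to\R$ be measurable with at most linear growth, and let $\varsigma>0$. The equation $dy=F(y)ds+\varsigma dU$, with $U$ a Brownian motion, has a pathwise unique strong solution. If $\exp(2\varsigma^{-2}\int_0^yF)$ is integrable, then its normalization is an invariant density, and the stationary solution is reversible.
\end{theorem}

\begin{lemma}\label{couple}
Let $\gamma,p>0$, $q\ge0$, $\varsigma^2=2\gamma p$ and $F(y)=-\gamma(y-q\sgn y)$.

(i) Let $y,y'$ solve the equation of Theorem \ref{thsde} on one filtered space, driven by Brownian motions with constant correlation $r<1$. Their first meeting time $\tau$ satisfies $P(\tau>T)\le Ce^{-cT}(1+E|y(0)-y'(0)|)$.

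(ii) If $y(0)=0$, then $E\,y(T)^2=\Psi(p,q)+O(e^{-cT})$.
\end{lemma}

\begin{proof}
(i) Before $\tau$, the distance $X=|y-y'|$ has drift at most $\gamma(2q-X)$ and quadratic variation rate $2A_0$, where $A_0=\varsigma^2(1-r)$. Let $c_1=(2\gamma q+1)/A_0$ and $\chi(x)=1+x+C_1(1-e^{-c_1x})$. For $x\ge0$,
\[
\gamma(2q-x)\chi'(x)+A_0\chi''(x)\le\gamma(2q-x)-C_1c_1e^{-c_1x}.
\]
Choose $C_1$ so large that the right side is at most $-1$ on $[0,4q+1]$. Beyond this interval it is at most $-\gamma x/2$. Hence it is at most $-c\chi(x)$ for all $x\ge0$. Since $\chi'>0$, the process $e^{cs}\chi(X(s))$ stopped at $\tau$ is a nonnegative local supermartingale. As $\chi\ge1$, we get $P(\tau>T)\le e^{-cT}E\chi(X(0))$.

(ii) By Theorem \ref{thsde} the invariant law is $\nu_{p,q}$. Let $y'$ be an independent stationary solution. The process equal to $y$ before $\tau$ and to $y'$ afterwards has the law of $y$. Each solution differs from an Ornstein-Uhlenbeck process by at most $q$, so the fourth moments are bounded in time. Thus $|E\,y(T)^2-\Psi(p,q)|\le CP(\tau>T)^{1/2}$, and (i) applies.
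\end{proof}

\end{document}
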